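# Identifying a Nonparametric Population from Unsplit Process Data When the Longest Sentences Are Unbordered

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent theme dictionary model (LTDM) describes an examinee's action log as a succession of sentences. Its identifiability theory requires an expert to mark the sentence boundaries, and it requires finitely many latent classes. We remove both requirements together. Suppose that every examinee has a personal distribution on sentences of bounded length and a personal, bounded Poisson rate, and that only the concatenated sentences are recorded. We prove that the entire population distribution, which may be continuous, is identifiable if the law of each examinee's longest sentences is *unbordered*. Under a stronger condition on that law, the Poisson count can be replaced by an unknown count distribution that is common to all examinees and has unbounded support. In the LTDM, the first condition holds whenever no pattern repeats an event. If every examinee also uses at least two patterns, the dictionary and the joint law of all individual parameters are identified. Counterexamples show that the condition cannot be dropped. In the Poisson case, nonparametric maximum likelihood over a compact set of such parameters is consistent and gives an asymptotically optimal rule for splitting logs.

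## 1. Introduction

A computer-based test item keeps a time-stamped record of everything an examinee does. From these *process data*, psychometricians hope to learn which action patterns people use and how that use varies in the population. The two questions are entangled. Two actions that often appear side by side may form one unit of behavior, or they may be separate actions favored by the same people.

The LTDM of Fang and Ying (2019), which builds on the theme dictionary model of Deng et al. (2014), addresses both questions. It divides a log into sentences, each a random arrangement of patterns from a dictionary. Its identifiability theorem assumes that the sentence boundaries are given, and that examinees fall into finitely many classes meeting rank conditions of the kind in Kruskal (1977). Fang and Ying close by asking for an automatic splitting rule and by suggesting individual random effects for response speed.

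Earlier work treats heterogeneity and segmentation separately. Allman et al. (2009) and Vandermeulen and Scott (2019) identify finite mixtures from several conditionally independent observations per subject, which presupposes that those observations can be told apart. Teicher (1961) covers arbitrary mixtures of Poisson counts, where there is nothing to segment. Word dictionary models (Bussemaker et al., 2000; Deng et al., 2016) are fitted to unsegmented strings, but with shared word probabilities. Wang et al. (2023) segment process data with a predictive model. The closest mathematical analogue of our problem is the recovery of a law from its expected signature (Chevyrev and Lyons, 2016). That theory uses the shuffle identity, which makes products of coordinates linear. The identity fails once a sentence can contain more than one event.

This paper shows that neither the boundaries nor the classes are needed. Assume bounded sentence lengths, bounded Poisson rates, and unbordered longest sentences, as defined in Section 4. Then the law of a single unsplit log determines the population distribution of personal sentence laws, rates and speeds (Theorem 1). No parametric form is imposed on the sentences or the population. If the longest sentences are indecomposable, any unknown common count distribution with unbounded support may replace the Poisson law (Theorem 2). The random ordering of patterns in the LTDM supplies these conditions under mild assumptions on the dictionary (Theorem 3). We obtain consistency on compact parameter sets (Theorem 4), but no convergence rates and no efficient algorithm.

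The proof replaces the shuffle identity by a polynomial identity of matrix algebras. The device of absorbing traces into alternating polynomials is classical (Razmyslov, 1973; Rowen, 1980). So are the automaton of a rational series (Berstel and Reutenauer, 2011) and its link to factorization in the free algebra (Cohn, 2006; Helton et al., 2018; see also Shamovich and Volčič, 2025). We reprove the special cases that we need.

Sections 2 and 3 set out the data and the models. Section 4 states the identifiability results, Section 5 treats estimation, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Process Data and Unsplit Logs

Let $\mathcal E$ be a finite set of event types. An *unsplit log* is a string $X=e_1\cdots e_N$ together with its gap times $\tilde t_1,\dots,\tilde t_N$. The string is a concatenation $E_1\cdots E_K$ of nonempty sentences. Neither $K$ nor the boundaries are observed.

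We write a function $P$ on strings as a formal series $\sum_xP(x)x$ and multiply by concatenation:
$$(PQ)(x)=\sum_{x=yz}P(y)Q(z).$$
The empty string $\emptyset$ is the unit $1$. A *polynomial* is a series with finitely many nonzero terms, and its degree is the length of its longest string. A *form* is a nonzero polynomial whose strings all have the same length. The form made of the longest terms of $P$ is written $\operatorname{top}(P)$. It satisfies $\operatorname{top}(PQ)=\operatorname{top}(P)\operatorname{top}(Q)$.

## 3. Sentence Models with Individual Random Effects

**Poisson model.** Each examinee has a parameter $(H,\lambda)$ drawn from a population distribution $\Pi$. Here $\lambda>0$ is the speed, and $H$ is a nonzero polynomial with nonnegative coefficients and $H(\emptyset)=0$. Put $s(H)=\sum_EH(E)$. The examinee produces a Poisson number of sentences with mean $s(H)$, drawn independently from $H/s(H)$. Independently of the events, the gap times are i.i.d. exponential with rate $\lambda$. With $\exp(H)=\sum_kH^k/k!$, an unsplit log has density
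$$p_\Pi(x,\tilde t)=\int e^{-s(H)}\exp(H)(x)\prod_{u=1}^{|x|}\lambda e^{-\lambda\tilde t_u}\,d\Pi .\tag{1}$$

**Example 1.** For events $a$ and $b$,
$$\Pr(X=ab)=\int e^{-s(H)}\{H(ab)+\tfrac12H(a)H(b)\}\,d\Pi .$$
The first term measures the use of the sentence $ab$. The second depends on how the rates of $a$ and $b$ vary together in the population. Split data reveal each term, whereas this probability gives only their sum.

**Common-count model.** Each examinee has a parameter $(G,\lambda)\sim\Pi$, where $G$ is a distribution on nonempty sentences. The count $K$ is independent of $(G,\lambda)$, with unknown probabilities $F_k=\Pr(K=k)$. Gap times are as before, and
$$\Pr(X=x)=\sum_kF_k\int G^k(x)\,d\Pi.\tag{2}$$

**LTDM with random effects.** Let $\mathcal D$ be a finite, unknown set of patterns. Each examinee has a parameter $\xi=(\theta,\kappa,\lambda)$ with $\theta\in[0,1)^{\mathcal D}$ and $\kappa>0$. A sentence includes each pattern $w$ independently with probability $\theta_w$ and lists the included patterns in uniformly random order. The number of sentences is Poisson with mean $\kappa$. Discarding empty sentences gives the Poisson model with
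$$H=c\sum_{k\ge1}\frac1{k!}\sum_{w_1,\dots,w_k\ \text{distinct}}\varphi_{w_1}\cdots\varphi_{w_k}\;w_1\cdots w_k,\tag{3}$$
where $\varphi_w=\theta_w/(1-\theta_w)$ and $c=\kappa\prod_w(1-\theta_w)$. The examinee's own dictionary is $\mathcal D(\xi)=\{w:\theta_w>0\}$. In the model of Fang and Ying, $\xi$ takes finitely many values and $\kappa$ is constant.

## 4. Identifiability

A form $T$ is *decomposable* if it is a product of two forms of positive degree. It is *bordered* if
$$T=VQ=PV\quad\text{for forms }V,P,Q\text{ with }0<\deg V<\deg T .$$
An indecomposable form is therefore unbordered.

For $T=\operatorname{top}(H)$ these notions have a simple meaning. Draw one of the examinee's sentences, conditioned to have maximal length. Then $T$ is decomposable if, for some $k$ with $0<k<\deg T$, the first $k$ events are independent of the others. It is bordered if, for some such $k$, the last $k$ events are also independent of the others and have the same law as the first $k$.

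We use the following conditions. Each is to hold $\Pi$-almost surely, with $G$ in place of $H$ in the common-count model.

- **B1.** $\deg H\le d$ and $s(H)\le C$ for some finite constants, which need not be known.
- **B2.** $\operatorname{top}(H)$ is unbordered.
- **B3.** $\operatorname{top}(H)$ is indecomposable.

The maximal length may differ between examinees, and shorter sentences are unrestricted.

The alphabetically first string in a product of forms is the concatenation of the first strings of the factors. So B2 holds if the alphabetically first of the longest sentences has no nonempty proper prefix that is also a suffix. In particular, it holds if sentences never repeat an event. This covers the "Traffic" item studied by Fang and Ying, where a sentence is a run of highlighted, or of unhighlighted, roads.

**Definition 1.** A set of populations is *identifiable* if distinct members give distinct laws of the unsplit log.

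**Theorem 1.** *In the Poisson model, the set of all $\Pi$ satisfying B1 and B2 is identifiable. Within this set, the law of $X$ alone determines the law of $H$.*

**Theorem 2.** *In the common-count model, the set of all pairs $(F,\Pi)$ such that $F$ has unbounded support and $\Pi$ satisfies B1 and B3 is identifiable.*

Under either set of conditions, the law of unsplit logs determines the law of correctly split logs. Unbounded support is needed in Theorem 2, since otherwise (2) involves only finitely many moments of $G$.

For the LTDM, recall Assumption A2 of Fang and Ying: no pattern contains the same event twice.

**Theorem 3.** *Consider the LTDM with random effects.*

*(a) The set of all laws of $\xi$ with the following properties is identifiable: $\kappa$ is bounded, and almost surely $\mathcal D(\xi)$ has at least two patterns and either satisfies A2 or contains two 1-grams.*

*(b) Suppose instead that the number of nonempty sentences is independent of $(\theta,\lambda)$, with unknown law $F$ of unbounded support. Among populations in which $\mathcal D(\xi)$ almost surely contains two 1-grams, $F$ and the law of $(\theta,\lambda)$ are identifiable.*

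*In both cases the set of patterns used by a positive fraction of the population is determined.*

Conditions A1, C1 and C2 of Fang and Ying are not needed. For example, their fourth simulation setting violates C1 and is described there as non-identifiable. By Theorem 3 it is identifiable, even without the boundaries. Two patterns are needed in (a), because an examinee with a single pattern $w$ reveals only $\kappa\theta_w$.

Appendix A shows that B2 cannot be dropped. Its first example is an LTDM whose finite mixtures are identifiable although its continuous mixtures are not. Results for finitely many classes therefore do not extend automatically to random effects.

## 5. Estimation and Automatic Splitting

Consider $m$ independent logs from the Poisson model. Let $\Theta_c$ be a compact set of pairs $(H,\lambda)$ with $\deg H\le d$ and $\operatorname{top}(H)$ unbordered. Let $\hat\Pi_m$ maximize the likelihood built from (1) over all distributions on $\Theta_c$. Split a new log by choosing its most probable sentence boundaries under $\hat\Pi_m$.

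**Theorem 4.** *Suppose that the true population $\Pi^*$ is supported on $\Theta_c$. With probability one:*

*(a) $\hat\Pi_m$ converges weakly to $\Pi^*$.*

*(b) The probability of splitting a new log incorrectly converges to the minimum attainable with knowledge of $\Pi^*$.*

*(c) In the LTDM, fix $L$ and $0<\eta<1/2$. Let $\Theta_c$ correspond to those $\xi$ in Theorem 3(a) with patterns of length at most $L$, $\theta_w\in\{0\}\cup[\eta,1-\eta]$, and $\kappa,\lambda\in[\eta,1/\eta]$. If every pattern in use is used by a fraction at least $\eta$ of the population, then $\{w:\hat\Pi_m(\theta_w>0)>\eta/2\}$ is the true dictionary for all large $m$.*

## 6. Discussion

Under B1 and B2, the Poisson model separates sequential structure from individual differences without expert segmentation and without a model for those differences. Any submodel of it, such as one with continuous latent traits, is identifiable from unsplit logs as soon as its parameters are determined by $\Pi$.

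Three limitations remain. First, the proof gives no rates. Recovery of all of $\Pi$ must be slow in general: ordinary Poisson mixtures are a special case, and their minimax Wasserstein rate is $\log\log m/\log m$ (Miao et al., 2021). Second, B2 is sufficient, but we have not characterized which bordered families are identifiable. Third, sentences are assumed to be independent given the examinee, as in the original LTDM.

## Appendix A: Conditions B2 and B3

The top form of (3) is a positive multiple of the sum of all orderings of $\mathcal D(\xi)$.

**Proposition 1.** *Let $T$ be the sum of the concatenations of $v\ge1$ distinct patterns in all $v!$ orders. If the patterns satisfy A2, then $T$ is unbordered. If they include two 1-grams, then $T$ is indecomposable.*

*Proof.* Suppose $T=VQ$ with $0<k=\deg V<\deg T$. The strings of $T$ are exactly the concatenations of a string of $V$ with a string of $Q$. All strings of $T$ have the same event counts, so all strings of $V$ do too.

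If $a$ and $b$ are distinct 1-grams, take orderings $ayb$ and $bya$. Their prefixes of length $k$ have different event counts. This proves the second claim.

Now assume A2 and suppose also that $T=PV$. Then the prefixes and suffixes of length $k$ of all orderings have the same event counts. Suppose that the prefix of $w_1\cdots w_v$ stops after $j$ events of $w_i$, with $0<j<|w_i|$. Compare it with the suffix of $w_v\cdots w_1$. The first $j$ and the last $j$ events of $w_i$ must form the same set. This contradicts A2, because only the former contain the first event of $w_i$.

Thus $k$ is a pattern boundary in every ordering. Fix an ordering, a pattern $u$ before that boundary, and a pattern $w$ after it. Rearrange each side so that $u$ and $w$ meet at $k$, and then exchange them. Since $k$ is still a boundary, $|u|=|w|$. Hence all patterns have the same length.

Finally, $V$ has a string beginning with $w_1$, and $Q$ has a string ending with $w_1$. Their concatenation would be an ordering that uses $w_1$ twice, a contradiction. ∎

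In both examples below, $\lambda$ is constant.

**Example 2.** Take the LTDM with patterns $a$ and $aa$. Then $H=h_1a+h_2a^2+h_3a^3$, where $h=c(\varphi_a,\varphi_{aa},\varphi_a\varphi_{aa})$ ranges bijectively over $(0,\infty)^3$. Finite mixtures are identifiable, because distinct functions $\exp(h_1z+h_2z^2+h_3z^3)$ grow at distinct rates as $z\to\infty$.

However, every coefficient of $\exp(H)$ is annihilated by $\partial/\partial h_2-\partial^2/\partial h_1^2$. Take a nonzero smooth real function $\chi$ with compact support in $(0,\infty)^3$, and put $\rho=(\partial/\partial h_2+\partial^2/\partial h_1^2)\chi$. Its Fourier transform shows that $\rho\ne0$. Integration by parts gives $\int\exp(H)(x)\rho\,dh=0$ for every $x$. Summing over $x$ shows that $e^{s(H)}\rho^+dh$ and $e^{s(H)}\rho^-dh$ have equal mass. Once normalized, they are mutually singular populations with the same law of logs.

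**Example 3.** Without B2, even finite mixtures of general sentence laws can fail. Choose distinct $\alpha_1,\dots,\alpha_6>0$. For each three-element set $I\subset\{1,\dots,6\}$, put
$$P_I=\prod_{i\in I}(1+\alpha_ia),\qquad Q_I=\prod_{i\notin I}(1+\alpha_ia),\qquad H_I=P_I\,b\,Q_I .$$
The top form is a multiple of $a^3ba^3$. Both $Q_IP_I$ and $s(H_I)$ are independent of $I$. Hence $\exp(H_I)=1+P_IWQ_I$ for a single series $W$.

The 20 tensors $P_I\otimes Q_I$ lie in a space of dimension 16, so they satisfy a nontrivial real linear relation. Its coefficients sum to zero, as the constant terms show. Its normalized positive and negative parts are different finite mixtures with the same law of logs.

## Appendix B: Proofs

Let $\mathcal H$ be the complex vector space of polynomials of degree at most $d$ with zero constant term. A *polynomial function* on $\mathcal H$ is an ordinary polynomial in the coefficients $H(E)$. Put
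$$R_H=(1-H)^{-1},\qquad r_x(H)=R_H(x)=\sum_{k\le|x|}H^k(x).$$
Thus $r_x$ is a polynomial function, and its homogeneous part of degree $k$ is $H^k(x)$.

The theorems rest on the following lemma, which is proved last.

**Lemma 1.** *Let $S$ be a nonempty set of nonzero elements of $\mathcal H$ with unbordered top forms. Let $Z$ be the Zariski closure of $\{zH:z\in\mathbb C,\ H\in S\}$, and let $n_0\ge1$. There is a polynomial function $h$, not identically zero on $Z$, with the following property. For every polynomial function $f$, the product $hf$ agrees on $Z$ with a finite linear combination of the $r_x$ with $|x|\ge n_0$. If all top forms in $S$ are indecomposable, $h$ can be chosen homogeneous.*

### Proof of Theorem 1

Let $\Pi$ and $\Pi'$ give the same law, and choose $d$ and $C$ valid for both. For nonempty $x$,
$$\Pr(X=x,\ \tilde t_1>t)=\int e^{-s(H)}\exp(H)(x)\,e^{-\lambda t}\,d\Pi .$$
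Fix a Borel set $\Lambda$ of speeds and put $\nu(dH)=e^{-s(H)}(\Pi-\Pi')(dH\times\Lambda)$. Uniqueness of Laplace transforms gives
$$\int\exp(H)(x)\,d\nu=0\qquad(x\neq\emptyset).\tag{A1}$$
For $\Lambda=(0,\infty)$, this needs only the law of $X$. It suffices to show that (A1) forces $\nu=0$.

Suppose $\nu\ne0$. Let $S$ consist of the nonzero points in the support of $|\nu|$ with unbordered top form. This set has full $|\nu|$-measure. Take $Z$ and $h$ from Lemma 1 with $n_0=1$.

For a polynomial function $f$ with homogeneous parts $f_k$, define
$$\mathcal L(f)=\sum_k\frac1{k!}\int f_k\,d\nu .$$
By (A1), $\mathcal L(r_x)=0$ for nonempty $x$. If $f$ vanishes on $Z$, then so does every $f_k$, because $Z$ is a cone, and hence $\mathcal L(f)=0$. Therefore $\mathcal L(hf)=0$ for all $f$.

Let $h_{i_0}$ be the lowest homogeneous part of $h$ that does not vanish identically on $Z$. It is nonzero at some point of $S$.

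Write $H=sG$, where $0<s\le C$ and $G$ lies in the simplex $\Delta$ of sentence distributions. Let $g$ be a homogeneous polynomial function, let $k\ge\deg g$, and take $f(H)=g(H)s(H)^{k-\deg g}$. Then $\mathcal L(hf)=0$ reads
$$\int g(G)\sum_{i\ge i_0}h_i(G)\frac{s^{k+i}}{(k+i)!}\,d\nu=0 .$$
Define
$$(I\Psi)(G,s)=\int_0^s\Psi(G,u)\,du,\qquad\mathcal T=\sum_{i\ge i_0}h_i(G)\,I^{i-i_0}.$$
We have shown that
$$\int\mathcal T\Psi\,d\nu=0\tag{A2}$$
for $\Psi=g(G)s^j$ whenever $j\ge\deg g+i_0$. For any $j_0\ge1$, the powers $s^j$ with $j\ge j_0$ span a dense subspace of the continuous functions on $[0,C]$ that vanish at $0$. The functions $g$ span a dense subspace of $C(\Delta)$, and $\mathcal T$ is bounded. So (A2) holds for every continuous $\Psi$ on $\Delta\times[0,C]$ that vanishes at $s=0$.

Let $\delta>0$. Let $\Phi$ be continuous, and suppose that it vanishes at $s=0$ and wherever $|h_{i_0}(G)|\le\delta$. On $\{|h_{i_0}|\ge\delta\}$, the operator $\mathcal V=\sum_{i>i_0}(h_i/h_{i_0})I^{i-i_0}$ is a Volterra operator with bounded kernel. Thus $\|\mathcal V^j\|\le C_1^j/j!$ for some $C_1$. The series
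$$\Psi=\sum_{j\ge0}(-\mathcal V)^j(\Phi/h_{i_0}),$$
extended by zero, converges uniformly to a continuous function that vanishes at $s=0$ and satisfies $\mathcal T\Psi=\Phi$. By (A2), $\int\Phi\,d\nu=0$.

Hence $\nu$ vanishes on the relatively open set $\{s>0,\ h_{i_0}\ne0\}$. This set contains a point of the support of $|\nu|$, a contradiction. ∎

### Proof of Theorem 2

Let $S\subset\Delta$ be nonempty, with indecomposable top forms, and take a homogeneous $h$ from Lemma 1. For homogeneous $g$ and $k\ge\deg(hg)$, write
$$hg\,s^{k-\deg(hg)}=\sum_{|x|\ge n_0}c_xr_x\quad\text{on }Z .$$
Comparing homogeneous parts gives
$$\sum_xc_xG^j(x)=\mathbf 1\{j=k\}\,h(G)g(G)\qquad(G\in S,\ j\ge0).\tag{A3}$$

**Step 1: a fixed count law.** Let $\nu$ be a finite signed measure concentrated on the points of $\Delta$ that satisfy B3. Suppose that $\sum_jF_j\int G^j(x)\,d\nu=0$ whenever $|x|\ge n_0$. We claim that $\nu=0$.

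If not, let $S$ be the points of the support of $|\nu|$ that satisfy B3. By (A3), $F_k\int hg\,d\nu=0$ for all large $k$. Since $F$ has unbounded support, $\int hg\,d\nu=0$ for all $g$. Thus $\nu$ vanishes on $\{h\ne0\}$, which is open and meets $S$. This is a contradiction.

**Step 2: two count laws.** Let $(F,\Pi)$ and $(F',\Pi')$ give the same law. Write $\mu,\mu'$ for the two laws of $G$. Apply (A3) to the points of the support of $\mu+\mu'$ that satisfy B3, with $g$ obtained by conjugating the coefficients of $h$. For all large $k$,
$$F_k\int|h|^2d\mu=F'_k\int|h|^2d\mu' .$$
At least one integral is positive. Both count laws have unbounded support, so both integrals are positive. Hence $F'_k=\rho F_k$ for all large $k$, with $\rho>0$.

Long strings require many sentences, so Step 1 applies to $\mu-\rho\mu'$ with a large $n_0$. It gives $\rho=1$ and $\mu=\mu'$.

Now $\sum_k(F_k-F'_k)\int G^kd\mu=0$ is a finite sum. The polynomials $\int G^kd\mu$ have distinct degrees, because their coefficients are nonnegative. So $F=F'$.

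Finally, the Laplace transform argument in the proof of Theorem 1 shows that Step 1 applies to $(\Pi-\Pi')(dG\times\Lambda)$ for every $\Lambda$. Thus $\Pi=\Pi'$. ∎

### Proof of Theorem 3

Proposition 1 gives B2 in case (a) and B3 in case (b), and B1 is immediate. So Theorem 1 identifies the law of $(H,\lambda)$, and Theorem 2 identifies $F$ and the law of $(G,\lambda)$. The polynomial $G$ also has the form (3), with a different $c$. It remains to recover $c$ and $\varphi$ from (3).

Let $\ell$ be the smallest length occurring in $H$, let $N=\deg H$, and let $s_j$ be the sum of the coefficients of length $j$. The strings $u$ of length $\ell$ in $H$ are the shortest patterns, and $H(u)=c\varphi_u$. There are at least two patterns, so $N-\ell>0$. A sentence of length $N-\ell$ omits exactly one pattern, which is a shortest one. Therefore
$$\frac{s_{N-\ell}}{s_N}=\sum_u\frac1{\varphi_u}=c\sum_u\frac1{H(u)},$$
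and this determines $c$.

For every nonempty string $x$, the ratio $H(x)/c$ equals $\varphi_x$ plus terms involving shorter patterns only. Induction on length determines all $\varphi_x$, and hence $\theta$. In case (a), $\kappa=c\prod_w(1+\varphi_w)$. These formulas define a measurable inverse, so the law of the parameters is determined. ∎

### Proof of Theorem 4

We follow the argument of Kiefer and Wolfowitz (1956). The distributions on $\Theta_c$ form a weakly compact set, and $p_\Pi(x,\tilde t)$ is continuous in $\Pi$. So a maximizer exists.

Let $\bar H$ bound all $H$ in $\Theta_c$ coefficientwise, and let $\lambda_0\le\lambda\le\lambda_1$ on $\Theta_c$, with $\lambda_0>0$. Every $p_\Pi$ is bounded by
$$\bar p(x,\tilde t)=\exp(\bar H)(x)\,\lambda_1^{|x|}e^{-\lambda_0\sum_u\tilde t_u}.$$
This function has finite total mass $\exp\{\sum_E\bar H(E)(\lambda_1/\lambda_0)^{|E|}\}$. Hence $\mathbb E\log^+(\bar p/p_{\Pi^*})<\infty$.

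For $\Pi\ne\Pi^*$, Theorem 1 and Jensen's inequality give $\mathbb E\log(p_\Pi/p_{\Pi^*})<0$. By monotone convergence, the expected supremum of the log ratio over a small neighborhood of $\Pi$ is also negative. Finitely many such neighborhoods cover the complement of any open neighborhood of $\Pi^*$. The strong law of large numbers then gives (a).

The joint density of a log and its boundaries is continuous in $\Pi$. By (a) and Scheffé's lemma, its estimate converges in $L^1$. The excess error probability of the fitted rule is at most twice this $L^1$ distance, which gives (b).

In (c), the map $\xi\mapsto(H,\lambda)$ is a continuous injection on a compact set, hence a homeomorphism onto $\Theta_c$. Each of the finitely many sets $\{\theta_w>0\}$ is both open and closed, so its estimated probability converges. ∎

### Three algebraic lemmas

We use the density theorem in this form: a complex algebra maps onto the product of the endomorphism algebras of any finitely many pairwise non-isomorphic, finite-dimensional simple modules.

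We also use a cancellation rule for forms:
$$PQ=P'Q',\quad\deg P\ge\deg P'\quad\Longrightarrow\quad P=P'V,\ \ Q'=VQ\ \text{ for some form }V.\tag{A4}$$
To prove it, apply to the last $\deg Q$ positions a linear functional that equals $1$ at $Q$. This gives $P=P'V$. Substituting and cancelling $P'$ gives the second equation.

Define $(\partial_xP)(y)=P(xy)$. Let $\mathcal W$ be the space of polynomials of degree less than $d$. For $H\in\mathcal H$, let an event $a$ act on $\mathcal W$ by
$$Q*a=\partial_aQ+Q(\emptyset)\,\partial_aH .$$
This makes $\mathcal W$ a right module over the algebra of all polynomials. Since $\partial_aR_H=(\partial_aH)R_H$, we have
$$\partial_x(QR_H)=(Q*x)R_H,\qquad(QR_H)(x)=(Q*x)(\emptyset).\tag{A5}$$
Let $U_H$ be the submodule generated by $1$. It is spanned by $1$ and the $\partial_xH$ with $x\neq\emptyset$. Thus $U_{zH}=U_H$ as spaces for $z\ne0$. If $H\ne0$, its elements have degree less than $\deg H$.

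For $x\ne\emptyset$, let $t_x(H)$ be the trace of $x$ on $\mathcal W$. On $\mathcal W/U_H$, each event $a$ acts as $\partial_a$, so $x$ acts nilpotently. Hence $t_x(H)$ is also the trace on $U_H$. Let $\mathcal A$ be the algebra of polynomial functions generated by the $t_x$ and the constants.

A nonconstant polynomial is *irreducible* if it is not a product of two nonconstant polynomials. Parts (a) and (b) below are versions of known facts; compare Helton et al. (2018, Section 4) and Cohn (2006).

**Lemma 2.**

*(a) If $1-H$ is irreducible, then $U_H$ is simple. If also $t_x(H')=t_x(H)$ for all $x$, then $U_H$ is a composition factor of $U_{H'}$.*

*(b) Let $H,H'\ne0$, let $\psi:U_{H'}\to U_H$ be an isomorphism, and put $g=\psi(1)$. Then there is a polynomial $g'$ with*
$$(1-H')g=g'(1-H),\qquad\deg g<\deg H,\quad\deg g'<\deg H'.\tag{A6}$$

*(c) The ring of polynomial functions on $\mathcal H$ is a finitely generated $\mathcal A$-module.*

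*Proof.* (a) Let $U'\subset U_H$ be a nonzero submodule, and let $Q$ be a nonzero element of least degree in $U'$. If $P\in U'$ has zero constant term, then $\partial_aP=P*a\in U'$. Minimality therefore forces $Q(\emptyset)\ne0$, and we scale so that $Q(\emptyset)=1$.

Every $P\in U'$ is a left multiple of $Q$. This follows by induction on degree from
$$P=P(\emptyset)Q+\sum_aa\,\partial_a\{P-P(\emptyset)Q\}.$$
Write $Q*a=P_aQ$. Then $Q-1+H=\sum_aa(Q*a)=\sum_aaP_aQ$, so
$$1-H=\Big(1-\sum_aaP_a\Big)Q .$$
Since $\deg Q<\deg H$, irreducibility gives $Q=1$. Thus $U'=U_H$.

Some event acts nontrivially on $U_H$, so $U_H$ is not the one-dimensional module on which all events act as zero. Suppose that it is not a composition factor of $U_{H'}$. The density theorem then gives a polynomial with zero constant term that acts as the identity on $U_H$ and as zero on every composition factor of $U_{H'}$. Its two traces differ, a contradiction.

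(b) Put $P=1-H'$. If $|x|\ge\deg H'$, then
$$0=\partial_x(PR_{H'})=\sum_{x=yz}P(y)\,\partial_zR_{H'} .$$
By (A5), $\sum_{x=yz}P(y)(1*z)=0$ in $U_{H'}$. Apply $\psi$ and take constant terms. This gives $(PgR_H)(x)=0$. So $g'=PgR_H$ is a polynomial of degree less than $\deg H'$, as required.

(c) Let $\sigma_u$ be the automorphism that replaces each event $a$ by $ua$, for $u\neq0$. From $\partial_a\sigma_u=u\sigma_u\partial_a$ we get $t_x(\sigma_uH)=u^{|x|}t_x(H)$. Thus $t_x$ is homogeneous of positive weight when $H(E)$ is given weight $|E|$.

Suppose that all $t_x(H)$ vanish. The operators spanned by nonempty strings then form an algebra whose elements all have trace zero, so this algebra is nilpotent. By (A5), $R_H$ is a polynomial, and $(1-H)R_H=1$ forces $H=0$.

By the Nullstellensatz, the ideal generated by the $t_x$ contains all monomials of sufficiently large weight. Induction on weight shows that the remaining monomials generate the ring over $\mathcal A$. ∎

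By (c) and the Artin–Tate lemma, finitely many $t_x$ generate $\mathcal A$. They define a finite morphism $\pi$ on $\mathcal H$, and $\pi(H)=\pi(H')$ exactly when all traces agree.

Call $H$ *regular* if $\operatorname{top}(H)$ is unbordered and $1-H$ is irreducible. Among polynomials of one fixed degree, the following conditions are Zariski closed: being reducible, having a decomposable top form, and having a bordered top form. Indeed, for fixed degrees of the factors, each is described by the image of a projective variety of factors. In particular, the regular points form a constructible set.

**Lemma 3.** *If $\operatorname{top}(H)$ is unbordered, then $zH$ is regular for all sufficiently small $z\ne0$.*

*Proof.* Let $T=\operatorname{top}(H)$ have degree $k$. Suppose that $1-T=PQ$ with nonconstant factors, scaled to have constant term $1$. As formal series, $QP=1-P^{-1}TP$. The lowest part of $P^{-1}TP$ is $T$, and $QP$ has degree $k$. So $QP=1-T$, and
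$$-T=\operatorname{top}(P)\operatorname{top}(Q)=\operatorname{top}(Q)\operatorname{top}(P).$$
This makes $T$ bordered. Hence $1-T$ is irreducible.

As $u\to\infty$, we have $\sigma_u(u^{-k}H)\to T$. Irreducibility is an open condition in degree $k$ and is preserved by $\sigma_u$. So $1-u^{-k}H$ is irreducible for large $|u|$. ∎

**Lemma 4.** *If $H_1,\dots,H_q$ are distinct regular points with the same image under $\pi$, then $R_{H_1},\dots,R_{H_q}$ are linearly independent.*

*Proof.* We first show that their top forms are pairwise non-proportional. Let $H,H'$ be two of the points, and suppose $\operatorname{top}(H')=\alpha T$ with $T=\operatorname{top}(H)$. By Lemma 2, their modules are isomorphic and (A6) holds, with $\deg g=\deg g'$. If this degree is zero, then $H=H'$. Otherwise $\alpha T\operatorname{top}(g)=\operatorname{top}(g')T$, and (A4) gives
$$\alpha T=\operatorname{top}(g')V,\qquad T=V\operatorname{top}(g),\qquad0<\deg V<\deg T .$$
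Then $T$ is bordered. Both cases are contradictions.

Now suppose $\sum_ic_iR_{H_i}=0$, where terms with $c_i=0$ have been discarded and at least one term remains. Let $k$ be the least degree among the remaining $H_i$.

Let $X_a$ be the $d\times d$ matrix with entry $u_{a,j}$ in position $(j,j+1)$, indices modulo $d$, and zeros elsewhere. For generic $u$, each $\operatorname{top}(H_i)(X)$ is an invertible weighted cyclic shift. Substituting $zX_a$ for $a$ gives
$$\sum_ic_i\{\mathrm{Id}-H_i(zX)\}^{-1}=0$$
for small $z$, and hence as a rational identity in $z$. Multiply by $z^k$, let $z\to\infty$, and read the entry $(1+k,1)$. We obtain
$$\sum_{i:\,\deg H_i=k}\frac{c_i}{f_i(u)}=0,\qquad f_i(u)=\sum_{|x|=k}H_i(x)\,u_{x_1,1}\cdots u_{x_k,k}.$$
The $f_i$ are pairwise non-proportional and multilinear in $k$ blocks of variables. We show by induction on $k$ that reciprocals of such functions are linearly independent. For $k=0$ there is at most one function.

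For $k\ge1$, view each $f_i$ as a linear form in the last block, over the field of rational functions in the other blocks. Group the forms that are proportional over this field. Different groups have different poles, so the sum over each group vanishes.

Within a group, choose $a$ such that the coefficients $f_{i,a}$ of $u_{a,k}$ are nonzero. The ratio $f_i/f_{i,a}$ is the same throughout the group, so $\sum c_i/f_{i,a}=0$. The $f_{i,a}$ are pairwise non-proportional over $\mathbb C$ and multilinear in $k-1$ blocks. By induction the $c_i$ vanish, a contradiction. ∎

### Proof of Lemma 1

Let $n$ be the largest value of $\dim U_H$ on $Z$, and put $Z_n=\{H\in Z:\dim U_H=n\}$. This set is open in $Z$, since it is defined by maximal rank. Write $\mathbb C[Z]$ for the ring of polynomial functions restricted to $Z$.

**Step 1: absorbing traces.** Put $N=n^2$ and consider the Capelli polynomial
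$$\operatorname{Cap}(x_1,\dots,x_N;y)=\sum_{\tau}\operatorname{sgn}(\tau)\,y_0x_{\tau(1)}y_1\cdots x_{\tau(N)}y_N ,$$
where $\tau$ runs over all permutations. Let $\mathcal I$ be the span of its values at strings of length at least $n_0$. This is a two-sided ideal. For a polynomial $P$, put $r_P=\sum_xP(x)r_x$, so that $r_P(H)=(1*P)(\emptyset)$. Define
$$\mathcal N=\{r_P|_Z:P\in\mathcal I\}.$$

For every nonempty string $w$ and every $H\in Z$, the following holds as an identity of operators on $U_H$:
$$\sum_{i=1}^N\operatorname{Cap}(x_1,\dots,wx_i,\dots,x_N;y)=n\,t_w(H)\operatorname{Cap}(x_1,\dots,x_N;y).$$
If $\dim U_H<n$, both sides vanish by alternation. If $\dim U_H=n$, then $\operatorname{Cap}$ is an alternating $N$-linear map on the $N$-dimensional space $\operatorname{End}(U_H)$. The left side multiplies it by the trace of multiplication by $w$ on that space, which is $n\,t_w(H)$.

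Thus $\mathcal N$ is an $\mathcal A$-submodule of $\mathbb C[Z]$.

**Step 2: choosing a fiber.** By Lemma 3, regular points are dense in $Z$. They form a constructible set, so they contain a dense open subset of $Z$.

Let $Z'$ be the union of the irreducible components of $Z$ that meet $Z_n$. Since $\pi$ is finite and the characteristic is zero, its differential is injective at a general point of each component. So $Z'$ has a dense open subset $O$ consisting of regular points of $Z_n$ at which $d\pi$ is injective on the tangent space of $Z$.

Finiteness gives $\dim\pi(Z'\setminus O)<\dim\pi(Z')$. Choose $p\in\pi(O)$ outside $\pi(Z'\setminus O)$. If $H\in Z$ has image $p$, then $U_H$ has a composition factor of dimension $n$, by Lemma 2(a). Hence $H\in Z_n\subset Z'$, and so $H\in O$. The whole fiber over $p$ in $Z$ is therefore a finite subset $\{H_1,\dots,H_q\}$ of $O$.

**Step 3: from the fiber to an ideal.** Let $\mathfrak m$ be the maximal ideal of $\mathcal A$ at $p$. Injectivity of $d\pi$ means that $\mathfrak m$ generates the maximal ideal of the local ring of $Z$ at each $H_i$. So evaluation identifies $\mathbb C[Z]/\mathfrak m\mathbb C[Z]$ with $\mathbb C^q$. We claim that $\mathcal N$ maps onto $\mathbb C^q$.

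All $U_{H_i}$ are isomorphic to one simple module $U$ of dimension $n$. By the density theorem, polynomials map onto the simple algebra $\operatorname{End}(U)$. The ideal of polynomials without constant term has nonzero image, so it maps onto $\operatorname{End}(U)$, and so do its powers.

Moreover, $\operatorname{Cap}$ is not identically zero on $\operatorname{End}(U)$. Let $x_l=E_{i_lj_l}$ list the matrix units, and take $y_0=E_{1i_1}$, $y_l=E_{j_li_{l+1}}$ for $0<l<N$, and $y_N=E_{j_N1}$. Only the identity permutation contributes. It follows that $\mathcal I$ maps onto $\operatorname{End}(U)$.

If $\sum_ic_ir_P(H_i)=0$ for every $P\in\mathcal I$, the same relation therefore holds for every polynomial $P$. Lemma 4 gives $c_i=0$ for all $i$, which proves the claim.

The $\mathcal A$-module $M=\mathbb C[Z]/\mathcal N$ is finitely generated by Lemma 2(c), and the claim says that $M=\mathfrak mM$. Nakayama's lemma gives $h\in1+\mathfrak m$ with $hM=0$. Thus $h(H_1)=1$ and $h\,\mathbb C[Z]\subset\mathcal N$. This proves the first assertion.

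**Step 4: the indecomposable case.** Let $k$ be the largest degree occurring in $Z_n$. Let $O'$ consist of the points of $Z_n$ of degree $k$ with indecomposable top form. This set is open and invariant under nonzero scalars. It is nonempty because the cone over $S$ is dense in $Z$. Each $H\in O'$ is regular. We show that Step 3 applies to the fiber through every such $H$.

*The fiber is a single point.* Let $H'\in Z$ have the same traces as $H$. Lemma 2(a) and the maximality of $n$ give an isomorphism $\psi:U_{H'}\to U_H$. Taking top forms in (A6) and using (A4), we get $\operatorname{top}(H)=V\operatorname{top}(g)$ with $\deg V>0$. So $g=\psi(1)$ is constant, and then so is $\psi^{-1}(1)$. By (A6), each of $1-H$ and $1-H'$ is a left multiple of the other. Hence $H'=H$.

*The differential is injective.* Let $\dot H$ be a tangent vector to $Z$ at $H$ that is annihilated by $d\pi$. Then $\deg\dot H\le k$, because $Z_n$ is a neighborhood of $H$. Put $H_\varepsilon=H+\varepsilon\dot H$ with $\varepsilon^2=0$.

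The spaces $U_H$ form a vector bundle over $Z_n$, on which $x$ has trace $t_x$. Thus $U_{H_\varepsilon}$ is free of rank $n$ over $\mathbb C[\varepsilon]$, reduces to $U_H$, and has traces $t_x(H)$.

Suppose that a polynomial $P$ acts as zero on $U_H$. It acts on $U_{H_\varepsilon}$ as $\varepsilon D$ for some $D\in\operatorname{End}(U_H)$. For every $Q$ without constant term, the trace of $PQ$ is zero, so $\operatorname{tr}(DQ)=0$. Such $Q$ give all of $\operatorname{End}(U_H)$, so $D=0$.

Hence $U_{H_\varepsilon}$ is a module over the matrix algebra $\operatorname{End}(U_H)$, and its reduction map to $U_H$ splits. The splitting yields an isomorphism $U_{H_\varepsilon}\to U_H\otimes\mathbb C[\varepsilon]$ that is the identity modulo $\varepsilon$. The proof of Lemma 2(b), carried out over $\mathbb C[\varepsilon]$, gives
$$(1-H_\varepsilon)(1+\varepsilon g_1)=(1+\varepsilon g_1')(1-H),\qquad\deg g_1,\ \deg g_1'<k .$$
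Equivalently,
$$(1-H)g_1-g_1'(1-H)=\dot H .$$
If $g_1$ or $g_1'$ were nonconstant, the top forms of the two products would have to cancel, and (A4) would decompose $\operatorname{top}(H)$. So both are constants. The constant terms show that they are equal, and therefore $\dot H=0$.

Step 3 now shows that the largest ideal of $\mathbb C[Z]$ contained in $\mathcal N$ has no zero in $O'$. The set $Z\setminus O'$ is a proper closed cone in $Z$, so some homogeneous polynomial function vanishes on it but not on all of $Z$. By the Nullstellensatz, a power of this function lies in that ideal. This power is the required $h$. ∎
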